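# A SHORT CONSISTENCY PROOF FOR FACTOR REGRESSION WITH HETEROGENEOUS SUBPOPULATIONS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Factor regression separates group-specific effects from effects shared by all subpopulations. We give a short, self-contained proof of the main consistency theorem of Wang, Li, Shen and Liu (2023) for this model, with the corrections that its statement requires. Two matrix identities reduce all products of principal component residuals to sums of independent variables. The response is treated as one more column of the data, so one approximation covers the thresholded covariance, Ridge and Lasso estimators. The rate for the group-specific coefficients is proved as stated. The Lasso rate is proved at the stated order, under a nondegeneracy condition that is missing from the original theorem and cannot be dropped. The Ridge rate is false as stated. For a bounded number of groups, we give a necessary and sufficient condition for it to hold.

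*Key words and phrases:* Adaptive thresholding, factor models, heterogeneity, penalized regression, principal components.

## 1. Introduction

Many data sets pool samples from several subpopulations, such as patients at different stages of a disease. Wang et al. (2023) model such data by giving each group its own latent factors and factor coefficients, while the idiosyncratic components share one coefficient vector. Their main result, Theorem 1, gives convergence rates for the factor coefficients and for Ridge and Lasso estimators of the shared vector.

The difficulty in results of this kind is that the regressors come from a principal component analysis (PCA). Bai and Ng (2002) and Bai (2003) expanded the estimated factors around a rotation of the true ones, and Bai and Ng (2020) shortened those arguments. Fan, Liao and Mincheva (2013) derived uniform rates for factors and loadings, and from them a rate for the thresholded residual covariance. Fan et al. (2018) treated several groups, expanding the residual Gram matrix through entrywise bounds on the factor errors, their cross products and the rotation. For one group, regression on factors and idiosyncratic components was studied by Kneip and Sarda (2011) and Fan, Lou and Yu (2022). Wang et al. (2023) use lemmas on factor estimation errors and refer to Fan, Liao and Mincheva (2013) for the covariance error. This account relies on their main text, as we have not examined their supplement. We know of no other proof of their theorem.

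Here, we work directly with the residuals. The proof has three lemmas, and its only outside inputs are Weyl's inequality and three textbook concentration inequalities. It needs no entrywise bound on the estimated factors, no analysis of the estimated loadings, no near-orthogonality of the rotation, and no restricted eigenvalue argument. Consistency of the estimated number of factors and of the thresholded covariance is proved along the way.

Several ingredients are borrowed. The first of our two identities is the usual eigenvector equation; see Bai and Ng (2020, equation (7)). Bounding the residual matrix by Weyl's inequality is also standard; see Barigozzi (2022). Our proxy for the factors is a diversified projection in the sense of Fan and Liao (2019), with weights given by the true loadings. The final thresholding step follows Bickel and Levina (2008) and Cai and Liu (2011), and the Lasso step is the basic inequality used by Bickel, Ritov and Tsybakov (2009). Our contribution is the reduction in Lemma 2, whose closest antecedent is the expansion of Fan et al. (2018), together with the corrections to the theorem.

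Section 2 presents the idea and the model, and Section 3 recalls the estimators. Section 4 states the theorem and compares it with the original. Section 5 gives counterexamples to the uncorrected statement, and Section 6 concludes. The complete proof is in the Supplementary Material below.

## 2. Motivation and Model Framework

### 2.1. Motivation

Consider one data matrix $X=F\Lambda+U$, and let $\Lambda^+=\Lambda'(\Lambda\Lambda')^{-1}$. Since $F=(X-U)\Lambda^+$, all vectors $a$ and $v$ satisfy
$$
Fa+Uv=U(v-\Lambda^+a)+X\Lambda^+a. \tag{2.1}
$$
Every column of $X$ has the form on the left, and so does the noiseless response. The first term on the right has independent entries and involves no eigenvector. We show that removing the leading principal components changes this term very little and almost annihilates the second term.

### 2.2. Factor model framework

For $g=1,\dots,G$, we observe
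$$
X_g=F_g\Lambda_g+U_g\in\mathbb R^{n_g\times p},\qquad Y_g=F_g\gamma_g^*+U_g\beta^*+\epsilon_g .
$$
The loading matrix $\Lambda_g\in\mathbb R^{K_g\times p}$ is nonrandom, with columns $\lambda_{g,j}$. The rows of $F_g$ and $U_g$ are $f_{g,t}$ and $u_{g,t}$. As in the original theorem, the intercepts are zero. Put $n=\sum_g n_g$ and $n_{\max}=\max_g n_g$, and let $X,U,Y,\epsilon$ be the arrays stacked over groups.

We make the usual conventions explicit. We have $1\le K_g\le K_{\max}$ for a fixed $K_{\max}$. The norms $\|\beta^*\|$ and $\|\gamma_g^*\|$ are bounded, as in Section 4.2 of Wang et al. (2023). The entries of $\epsilon$ are i.i.d. draws from a fixed law with mean zero and variance $\sigma^2$, independent of all $(F_g,U_g)$. No higher moment of the noise is needed.

## 3. Model Estimation

### 3.1. Factor model estimation

Let $\hat K_g$ maximize the eigenvalue ratio $\lambda_k(X_gX_g')/\lambda_{k+1}(X_gX_g')$ over $k\le K_{\max}$ (Lam and Yao (2012); Ahn and Horenstein (2013)). The diagonal matrix $\hat D_g$ holds the top $\hat K_g$ eigenvalues of $X_gX_g'$, and $\hat F_g/\sqrt{n_g}$ holds corresponding orthonormal eigenvectors. Define
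$$
P_g=\hat F_g\hat F_g'/n_g,\qquad P=\operatorname{diag}(P_1,\dots,P_G),\qquad \hat U=(I-P)X .
$$
We write $u_j$ and $\hat u_j$ for the $j$th columns of $U$ and $\hat U$.

### 3.2. Estimation of regression coefficients

The factor coefficients are estimated by $\hat\gamma_g=\hat F_g'Y_g/n_g$. With $\circ$ denoting the entrywise product, set
$$
\hat\sigma_{ij}=\frac{\hat u_i'\hat u_j}{n},\quad \hat\theta_{ij}=\frac{\|\hat u_i\circ\hat u_j\|^2}{n}-\hat\sigma_{ij}^2,\quad \tau_{ij}=D\omega_n\hat\theta_{ij}^{1/2},\quad \omega_n=\frac1{\sqrt p}+\sqrt{\frac{\log p}{n}} .
$$
The symmetric matrix $\hat\Sigma_u=(\hat\sigma^{\mathcal T}_{ij})$ has diagonal entries $\hat\sigma_{ii}$. Its other entries come from any thresholding rule such that
$$
|\hat\sigma^{\mathcal T}_{ij}-\hat\sigma_{ij}|\le\tau_{ij},\qquad \hat\sigma^{\mathcal T}_{ij}=0\ \text{ if }\ |\hat\sigma_{ij}|<\tau_{ij}. \tag{3.1}
$$
Let $J$ be the orthogonal projection of $\mathbb R^n$ that replaces each entry by its group mean. Put $\tilde Y=(I-P)(Y-JY)$ and $b=\hat U'\tilde Y/n$. The estimators $\hat\beta^{ridge}_\lambda$ and $\hat\beta^{lasso}_\lambda$ minimize
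$$
\tfrac12\beta'\hat\Sigma_u\beta-b'\beta+\lambda\operatorname{pen}(\beta) \tag{3.2}
$$
with $\operatorname{pen}(\beta)=\|\beta\|^2$ and $\operatorname{pen}(\beta)=\|\beta\|_1$, respectively.

## 4. Theoretical Properties

For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the spectral, Frobenius and maximum column sum norms. For vectors, $\|\cdot\|_q$ is the $\ell_q$ norm and $\|\cdot\|=\|\cdot\|_2$. We write $x\lesssim y$ if $x\le Cy$ for a constant $C$ free of $n$, $p$ and all indices, and $x\asymp y$ if also $y\lesssim x$. "With high probability" means with probability tending to one.

### 4.1. Consistency of the factor regression method

**Assumption 1.** The eigenvalues of $\Lambda_g\Lambda_g'/p$ are bounded away from zero and infinity.

**Assumption 2.** The pairs $(f_{g,t},u_{g,t})$ are independent, centered, and identically distributed within each group. They satisfy $\operatorname{cov}(f_{g,t})=I$, $\operatorname{cov}(u_{g,t})=\Sigma_u=(\sigma_{ij})$ and $\mathbb E f_{g,t}u_{g,t}'=0$. For some $c>0$, every projection $Z$ of $f_{g,t}$ or $u_{g,t}$ on a unit vector obeys $\mathbb P(|Z|>x)\le2e^{-cx^2}$.

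**Assumption 3.** $\lambda_{\min}(\Sigma_u)>c_1$ and $\|\Sigma_u\|_1<c_2$ for constants $c_1,c_2>0$.

**Assumption 4.** $\max_{g,j}\|\lambda_{g,j}\|_\infty$ is bounded.

**Assumption 5.** For some $c_3>0$, $\operatorname{var}(u_{g,ti}u_{g,tj})\ge c_3$ whenever $\sigma_{ij}=0$.

**Assumption 6.** $\sum_g n_g^{-1}\to0$ and $G\log p=o(\sqrt n)$.

Assumptions 1–3 are those of the original theorem, and Assumption 4 is Assumption 4(a) of the same paper. Assumption 5 is a weaker form of a condition in Assumption 3.2(ii) of Fan, Liao and Mincheva (2013). For bounded $G$, given the growth conditions below, Assumption 6 says only that every $n_g\to\infty$.

Let $m_p$ be the largest number of nonzero entries in a row of $\Sigma_u$. Let $\Pi_g=\Lambda_g^+\Lambda_g$ be the projection on the loading space of group $g$, and define
$$
H_g=\hat D_g^{-1}\hat F_g'F_g\Lambda_g\Lambda_g',\qquad \xi=\sum_{g}\frac{n_g}{n}\Pi_g\Sigma_u\beta^*,\qquad \rho_n=\sqrt{\frac pn}+m_p\omega_n .
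$$

**Theorem 1.** *Let Assumptions 1–3 hold.*

*(a) If $n_g,p\to\infty$, then $\hat K_g=K_g$ with high probability, and*
$$
\|\hat\gamma_g-H_g\gamma_g^*\|=O_P\big(1/\sqrt{n_g}+1/\sqrt p\big).
$$

*For the remaining parts, let Assumptions 4–6 hold as well. Let $\log p=o(n^{1/5})$, $n=o(p^2)$ and $m_p\omega_n=o(1)$, and let $D$ be a sufficiently large constant.*

*(b) Take $\lambda=C\max\{n_{\max}^{3/4}/n,\sqrt{n_{\max}p}/n\}$ with any constant $C>0$. Then*
$$
\|\hat\beta_\lambda^{ridge}-\beta^*\|=O_P(\rho_n+\|\xi\|). \tag{4.1}
$$
*If $n_{\max}\asymp n$, in particular if $G$ is bounded, then*
$$
\|\hat\beta_\lambda^{ridge}-\beta^*\|=O_P\Big(\frac{n_{\max}^{3/4}}{n}+\frac{\sqrt{n_{\max}p}}{n}+m_p\omega_n\frac{n_{\max}}{n}\Big) \tag{4.2}
$$
*holds if and only if $\|\xi\|=O(\rho_n)$.*

*(c) Let $\beta^*$ have at most $s$ nonzero entries, and take $\lambda\ge C\sqrt{m_p}\,\omega_n$ with $C$ sufficiently large. Then $\|\hat\beta^{lasso}_\lambda-\beta^*\|\le8\lambda\sqrt s/c_1$ with high probability. In particular, $\lambda=C\omega_n(m_p+\sqrt{n_{\max}/n})$ gives*
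$$
\|\hat\beta_\lambda^{lasso}-\beta^*\|=O_P\Big(\sqrt s\Big(m_p\omega_n+\sqrt{\frac{n_{\max}}n}\,\omega_n\Big)\Big). \tag{4.3}
$$

The condition on $\xi$ is easy to check. We always have $\|\xi\|\lesssim1$. The columns $\Lambda_g^+\lambda_{g,j}$ of $\Pi_g$ have norm $O(p^{-1/2})$, so Assumption 3 also gives $\|\xi\|\lesssim\|\beta^*\|_1/\sqrt p$. The condition therefore holds if $n=O(p)$, or if $\|\beta^*\|_1=O(m_p+p/\sqrt n)$. The latter case includes every $\beta^*$ with bounded $\ell_1$ norm.

### 4.2. Comparison with the original statement

Wang et al. (2023) assert (a), (4.2) and (4.3) under Assumptions 1–3. In that literal form, the last two assertions are false. Section 5 shows that the condition on $\xi$, the restriction $n_{\max}\asymp n$ in (4.2), Assumption 4 and Assumption 5 each cannot be dropped.

The original statement also leaves $D$ and the growth of $G$ unspecified. We take $D$ large, as Fan, Liao and Mincheva (2013) do. Assumption 6 lets $G$ grow, but we do not claim that its range is sharp, and we do not prove (b) or (c) outside that range.

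In other respects, Theorem 1 is stronger than the original. It relaxes $\log p=o(n^{2/39})$ to $\log p=o(n^{1/5})$, and part (a) needs no relation between $n_g$ and $p$. Part (c) does not require $s\omega_n=o(1)$, and its smallest permitted $\lambda$ improves the factor $m_p$ to $\sqrt{m_p}$. The moment conditions 4(b) and 4(c) of Wang et al. (2023) are not assumed.

## 5. Counterexamples

Throughout this section, $K_g=1$ and the noise is standard normal. These examples are not used in the proof of Theorem 1.

### 5.1. Setting 1: coefficients along the loadings

Take $G=1$, $p=\lceil n^{3/4}\rceil$, independent standard Gaussian $f$ and $u$, and $\Lambda=\sqrt p\,\pi'$ for a unit vector $\pi$. Consider the two parameter values
$$
(\beta^*,\gamma^*)=\pm(\pi,-p^{-1/2}).
$$
Under both, an observation $(x,y)$ has $\operatorname{cov}(x,y)=\Lambda'\gamma^*+\beta^*=0$ and $\operatorname{var}(y)=2+1/p$. The data thus have the same law under two values of $\beta^*$ at distance 2, and no estimator is consistent under both.

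With $\pi=p^{-1/2}(1,\dots,1)'$, all assumptions of both papers hold and the rate in (4.2) tends to zero. Hence (4.2) fails without a condition on $\xi$. With $\pi=(1,0,\dots,0)'$, we have $s=1$ and only Assumption 4 is violated. Hence (4.3) fails without Assumption 4.

### 5.2. Setting 2: many groups

Keep the design of Setting 1 with $\pi=p^{-1/2}(1,\dots,1)'$, but use $G\asymp\log n$ equal groups and set all coefficients to zero. Lemma 2 gives $b=(I-\pi\pi')U'\epsilon/n+o_P(\sqrt{p/n})$ in $\ell_2$. Given $\epsilon$, the leading term is $N(0,n^{-2}\|\epsilon\|^2(I-\pi\pi'))$. By Lemma 3, $\hat\beta^{ridge}_\lambda=(\hat\Sigma_u+2\lambda I)^{-1}b$ therefore has norm of exact order $\sqrt{p/n}$. The rate in (4.2) is $o(\sqrt{p/n})$, so (4.2) fails although $\xi=0$.

### 5.3. Setting 3: degenerate products

Take $G=1$, $q=n^8$, $p=4q$ and $\eta=n^{-2}$. Split the coordinates into four blocks of size $q$, and let $\Lambda$ equal one on the first block and zero elsewhere. For each observation, draw independently $\zeta\sim N(0,1)$, $z\sim N(0,I_q)$, and $h\in\mathbb R^{2q}$ with i.i.d. entries $\eta-\text{Bernoulli}(\eta)$. With $\kappa^2=1-2\eta(1-\eta)$, let $(f;u)$ be one of
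$$
(2\zeta;\,z,0,0,0),\qquad(0;\,0,z,0,0),\qquad(0;\,0,0,z,0),\qquad(0;\,0,h,\kappa z),
$$
each type having probability $1/4$. Given the type, the coordinates are independent, centered and uniformly sub-Gaussian, and $\|u\|^2$ has mean $q$. The matrix $\Sigma_u$ is diagonal with entries tending to $1/4$. Thus Assumptions 1–4 of Wang et al. (2023) hold, with $m_p=1$.

The matrix $X$ is block diagonal, with one block formed by the rows of the first type and the first $q$ columns. By Lemma 1 and its proof, with high probability $\hat K=1$ and $\|X\|>\|U\|$. The leading eigenvector then comes from that block, so $\hat u_j=u_j$ for $j>q$.

Call a column in block 2 or 3 *quiet* if it equals $\eta$ on every row of the fourth type. A column fails to be quiet with probability at most $1/n$. With high probability, blocks 2 and 3 thus contain sets $A$ and $B$ of $\lceil q/2\rceil$ quiet columns each.

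For $i\in A$ and $j\in B$, the vector $u_i\circ u_j$ equals $\eta^2$ on rows of the fourth type and zero elsewhere. Hence $\tau_{ij}\le D\omega_n\eta^2$, and all these $\hat\sigma^{\mathcal T}_{ij}$ are at least $\eta^2/5$ with high probability. Within a block, the products have variance at least $1/4$. So (S.7) and (S.8), which do not use Assumption 5, show that those off-diagonal entries are set to zero for large $D$.

Testing $\hat\Sigma_u$ on $1_A-1_B$ now gives $\lambda_{\min}(\hat\Sigma_u)\le O(1)-n^4/10$. The Ridge parameter is only of order $n^{7/2}$. With high probability, (3.2) is therefore unbounded below for both penalties, and neither estimator exists.

## 6. Conclusion

Up to a uniform error of $o_P(n^{-1/2})$, the sample second moments of the PCA residuals are those of the idiosyncratic components projected off the loading spaces. This fact yields the covariance, Ridge and Lasso bounds together. It also explains the term $\xi$, which is the part of $\Sigma_u\beta^*$ that these projections remove. The largest admissible growth rate of $G$ is left open.

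## Supplementary Material

### S1. Supporting lemmas

We use Weyl's inequality $s_{k+l-1}(A+B)\le s_k(A)+s_l(B)$ for singular values. We also use three bounds from Vershynin (2012, Propositions 5.10 and 5.16, Theorem 5.39 and Remark 5.40). Each holds with probability at least $1-3e^{-x}$ for $x>0$.

- *Hoeffding.* For independent, centered, uniformly sub-Gaussian $Z_t$ and a fixed vector $a$, $|\sum_t a_tZ_t|\lesssim\|a\|\sqrt x$.
- *Bernstein.* For independent, uniformly sub-exponential $Z_1,\dots,Z_m$, such as products of two sub-Gaussian variables, $|\sum_t(Z_t-\mathbb EZ_t)|\lesssim\sqrt{mx}+x$.
- *Covariance bound.* For an $m\times d$ matrix $A$ with i.i.d. uniformly sub-Gaussian rows, $\|A'A-\mathbb EA'A\|\lesssim\sqrt{m(d+x)}+d+x$.

**Lemma 1.** *Let Assumptions 1–3 hold. Fix a group, drop its index, and put $m=n_g$ and $\delta=m^{-1/2}+p^{-1/2}$. If $\delta$ is sufficiently small, then with probability at least $1-Ce^{-cm}$, we have $\hat K=K$, $\|H\|\lesssim1$ and*
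$$
\|\hat F'-HF'\|\lesssim\sqrt m\,\delta,\qquad \|\hat U\Lambda^+\|\lesssim\sqrt m\,\delta^2. \tag{S.1}
$$

*Proof.* Apply the covariance bound to $F$ and $U$, and Bernstein's inequality to the variables $\|u_{g,t}\|^2/p$, with $x$ a small multiple of $m$. With the stated probability, the eigenvalues of $F'F$ lie in $[m/2,2m]$, and
$$
\|U\|^2\lesssim m+p\asymp mp\,\delta^2,\qquad \|U\|_F^2\gtrsim mp .
$$
The rest of the proof is deterministic.

Let $L=F\Lambda$, whose $K$ nonzero singular values are of order $\sqrt{mp}$, and let $d_k=s_k(X)$. Weyl's inequality gives $d_k\asymp\sqrt{mp}$ for $k\le K$, $d_{K+1}\le\|U\|$, and $s_{k+K}(U)\le d_k$. The last bound implies
$$
mp\lesssim\|U\|_F^2\le2K_{\max}\|U\|^2+\min(m,p)\,d_{K_{\max}+1}^2 .
$$
Thus $d_k^2\asymp m+p$ for $K<k\le K_{\max}+1$. Among $k\le K_{\max}$, the ratio $d_k^2/d_{k+1}^2$ is of order $\delta^{-2}$ at $k=K$ and is bounded otherwise. Hence $\hat K=K$, $\|\hat D^{-1}\|\lesssim(mp)^{-1}$, $\|H\|\lesssim1$ and $\|\hat U\|=d_{K+1}\le\|U\|$.

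The singular value decomposition gives $\hat F'XX'=\hat D\hat F'$ and $\hat UX'=\hat U\hat U'$. Substituting $X=L+U$ yields the two identities
$$
\hat F'-HF'=\hat D^{-1}\hat F'(XU'+UL'),\qquad \hat UL'=\hat U(\hat U-U)' .
$$
The first has norm $\lesssim(mp)^{-1}\sqrt m\sqrt{mp}\,\|U\|\lesssim\sqrt m\,\delta$. The second has norm at most $2\|U\|^2\lesssim mp\,\delta^2$. Multiplying it on the right by $F(F'F)^{-1}(\Lambda\Lambda')^{-1}$, which has norm $\lesssim1/(\sqrt m\,p)$, turns $\hat UL'$ into $\hat U\Lambda^+$ and proves the second bound. ∎

From now on, the conditions for Theorem 1(b) and (c) are in force. We give the response the index $0$. Let $e_1,\dots,e_p$ be the coordinate vectors and $a_j^g=\lambda_{g,j}$, and put $e_0=\beta^*$ and $a_0^g=\gamma_g^*$. For $0\le j\le p$, let $w_j\in\mathbb R^n$ have the blocks
$$
w_j^g=U_g(e_j-\Lambda_g^+a_j^g).
$$
Here $\|a_j^g\|\lesssim1$ and $\|\Lambda_g^+\|\lesssim p^{-1/2}$. So $w_j$ has independent, centered, uniformly sub-Gaussian entries, which are uncorrelated with the factors.

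**Lemma 2.** *Uniformly in $1\le i,j\le p$,*
$$
\hat u_i'\hat u_j=w_i'w_j+o_P(\sqrt n),\qquad \hat u_j'\tilde Y=w_j'(w_0+\epsilon)+o_P(\sqrt n),\qquad \|\hat u_j-u_j\|=o_P(n^{1/4}).
$$

*Proof.* Since $\sum_ge^{-cn_g}\lesssim\sum_gn_g^{-1}\to0$, Lemma 1 holds for all groups at once with high probability. Applying $I-P$ to (2.1) gives
$$
\hat u_j=(I-P)w_j+r_j,\qquad \tilde Y=(I-P)(w_0+\epsilon-JY)+r_0, \tag{S.2}
$$
where $r_j$ has the blocks $\hat U_g\Lambda_g^+a_j^g$. By the second bound in (S.1),
$$
\max_{0\le j\le p}\|r_j\|^2\lesssim\sum_g\frac1{n_g}+\frac n{p^2}\to0. \tag{S.3}
$$

There are $O(p^3)$ pairs $(g,j)$. Bernstein's inequality with $x=4\log p$ shows that, with high probability, all of them satisfy
$$
\|w_j^g\|^2\lesssim n_g+\log p,\qquad \|F_g'w_j^g\|^2+(1'w_j^g)^2\lesssim n_g\log p+\log^2p .
$$
In particular, $\|w_j\|\lesssim\sqrt n$. By the first bound in (S.1),
$$
\|P_gw_j^g\|^2=\frac{\|\hat F_g'w_j^g\|^2}{n_g}\lesssim\frac{\|F_g'w_j^g\|^2}{n_g}+\Big(\frac1{n_g}+\frac1p\Big)\|w_j^g\|^2 .
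$$
Summing over the groups, we obtain
$$
\max_{0\le j\le p}\big(\|Pw_j\|^2+\|Jw_j\|^2\big)\lesssim G\log p+\sum_g\frac{\log^2p}{n_g}+\frac np=o(\sqrt n). \tag{S.4}
$$
Also, $\mathbb E\|P\epsilon\|^2+\mathbb E\|JY\|^2\lesssim G=o(\sqrt n)$.

Now take inner products in (S.2). The terms containing some $r_j$ are $o_P(\sqrt n)$ by (S.3). Apart from the claimed leading terms, what remains in the two products is
$$
-(Pw_i)'Pw_j\qquad\text{and}\qquad-(Pw_j)'(Pw_0+P\epsilon-JY)-(Jw_j)'JY .
$$
Each factor here has norm $o_P(n^{1/4})$, which proves the first two claims.

Finally, $\|\hat u_j-w_j\|=o_P(n^{1/4})$ by (S.2)–(S.4). Moreover, $\max_j\|w_j-u_j\|^2\lesssim\sum_g\|U_g\Lambda_g^+\|_F^2$, whose mean is $O(n/p)=o(\sqrt n)$. This proves the third claim. ∎

**Lemma 3.** *With high probability,*
$$
\|b-\Sigma_u\beta^*\|_\infty\lesssim\omega_n,\qquad |\hat\sigma_{ij}^{\mathcal T}-\sigma_{ij}|\lesssim\omega_n\,1(\sigma_{ij}\ne0)\ \text{ for all } i,j. \tag{S.5}
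$$
*In addition,*
$$
\|b-\Sigma_u\beta^*+\xi\|=O_P\big(\sqrt{p/n}\big). \tag{S.6}
$$

*Proof.* For $0\le i,j\le p$, the mean of $w_i'w_j/n$ is $e_i'\Sigma_ue_j+O(p^{-1/2})$. With high probability, all deviations from these means are $\lesssim\sqrt{\log p/n}$, by Bernstein's inequality. Hoeffding's inequality given $\epsilon$, and the law of large numbers, likewise give $\max_j|w_j'\epsilon|\lesssim\|\epsilon\|\sqrt{\log p}\lesssim\sqrt{n\log p}$. By Lemma 2, there is a constant $C_0$, free of $D$, such that with high probability
$$
\|b-\Sigma_u\beta^*\|_\infty\le C_0\omega_n,\qquad\max_{i,j}|\hat\sigma_{ij}-\sigma_{ij}|\le C_0\omega_n. \tag{S.7}
$$

The vector with coordinates $w_j'(w_0+\epsilon)/n$, $1\le j\le p$, is within $o_P(\sqrt{p/n})$ of $b$ by Lemma 2. Each coordinate has variance $O(1/n)$. Its mean is
$$
\sum_g\frac{n_g}n(I-\Pi_g)\Sigma_u(\beta^*-\Lambda_g^+\gamma_g^*),
$$
which is within $O(p^{-1/2})$ of $\Sigma_u\beta^*-\xi$ in $\ell_2$. Since $p^{-1/2}\lesssim\sqrt{p/n}$, (S.6) follows.

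It remains to bound the thresholds. With high probability, all entries of $U$ are $O(\sqrt{\log p})$, so truncating each $u_{g,ti}^2u_{g,tj}^2$ at $T=C\log^2p$ leaves it unchanged. The truncation changes its mean by at most $\mathbb E(u_{g,ti}^4u_{g,tj}^4)/T=o(1)$. As $T\sqrt{\log p/n}\to0$, Hoeffding's inequality gives, uniformly in $i,j$,
$$
\|u_i\circ u_j\|^2=\mathbb E\|u_i\circ u_j\|^2+o_P(n).
$$
In particular, $\max_j\|u_j\|_4=O_P(n^{1/4})$. By Hölder's inequality, $\|\cdot\|_4\le\|\cdot\|$ and Lemma 2,
$$
\|\hat u_i\circ\hat u_j-u_i\circ u_j\|\le\|\hat u_i-u_i\|\,\|\hat u_j\|_4+\|u_i\|_4\|\hat u_j-u_j\|=o_P(\sqrt n).
$$
Together with (S.7), these bounds give, uniformly in $i,j$,
$$
\hat\theta_{ij}=\sum_g\frac{n_g}n\operatorname{var}(u_{g,1i}u_{g,1j})+o_P(1). \tag{S.8}
$$
With high probability, therefore, every $\tau_{ij}\lesssim\omega_n$. If $D>C_0\sqrt{2/c_3}$, Assumption 5 also gives $\tau_{ij}>C_0\omega_n$ whenever $\sigma_{ij}=0$. Now (3.1) and (S.7) yield (S.5). ∎

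### S2. Proof of Theorem 1

*Part (a).* In the notation of Lemma 1,
$$
\hat\gamma-H\gamma^*=(\hat F'-HF')Y/m+H(F'Y/m-\gamma^*).
$$
The first term is $O_P(\delta)$, by (S.1) and $\|Y\|=O_P(\sqrt m)$. The second is $O_P(m^{-1/2})$, because $F'Y/m$ averages i.i.d. vectors with mean $\gamma^*$ and bounded second moment.

For the other parts, put $z=b-\hat\Sigma_u\beta^*$ and work on the event (S.5). Each row and column of $\hat\Sigma_u-\Sigma_u$ has at most $m_p$ nonzero entries, all $O(\omega_n)$. Hence, for large $n$,
$$
\|\hat\Sigma_u-\Sigma_u\|\lesssim m_p\omega_n,\qquad \lambda_{\min}(\hat\Sigma_u)\ge c_1/2,\qquad \|z\|_\infty\lesssim\sqrt{m_p}\,\omega_n .
$$
In particular, (3.2) has a unique minimizer, which we write as $\beta^*+\Delta$.

*Part (b).* Since $n=o(p^2)$, we have $n^{-1/4}\lesssim\sqrt{p/n}$, and so $\lambda\lesssim\sqrt{p/n}$. The normal equation and (S.6) give, in $\ell_2$,
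$$
(\hat\Sigma_u+2\lambda I)\Delta=z-2\lambda\beta^*=-\xi+O_P(\rho_n).
$$
This proves (4.1). Conversely, suppose $\|\Delta\|=O_P(\rho_n)$. When $p\le n$, the matrix on the left is bounded, so $\|\xi\|=O(\rho_n)$. When $p>n$, we have $\|\xi\|\lesssim1\le\rho_n$ in any case. If $n_{\max}\asymp n$, the rate in (4.2) is of exact order $\rho_n$, and the equivalence follows.

*Part (c).* For large $C$, we have $\|z\|_\infty\le\lambda$. Let $S$ be the support of $\beta^*$. Comparing the values of (3.2) at $\beta^*+\Delta$ and $\beta^*$ gives
$$
\frac{c_1}4\|\Delta\|^2\le z'\Delta+\lambda\big(\|\Delta_S\|_1-\|\Delta_{S^c}\|_1\big)\le2\lambda\|\Delta_S\|_1\le2\lambda\sqrt s\,\|\Delta\| .
$$
Thus $\|\Delta\|\le8\lambda\sqrt s/c_1$. ∎
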